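\documentclass[11pt]{amsart}
\usepackage[text={440pt,600pt},centering]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
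\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\zq}{\mathsf{z}}
\newcommand{\ft}{\mathrm{ft}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}

\title[Uniform inference in copula regression]{Uniform and optimal inference for the deviation from a copula regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dette and D\"orr (2026) measure the lack of fit of a semiparametric copula regression model by a weighted squared $L^2$-distance $M^2$. They treat a kernel estimator of $M^2$ separately under the null hypothesis and under fixed alternatives. We prove that the same estimator, with a new standard error, is asymptotically standard normal uniformly over a class containing the null hypothesis, local alternatives and fixed alternatives. The result admits heteroscedastic errors and unbounded copula densities, such as the Gaussian, Student and Clayton densities. It yields a test for relevant deviations which keeps its level at every threshold, without any smoothness of the regression function or the design density. Under Sobolev smoothness of any order $s>0$ and a moment condition, we obtain confidence intervals for $M^2$ with uniformly exact asymptotic coverage, and honest intervals whose length has the minimax rate. In dimension $d$ the efficient length is attained for $s>d/4$, and we show that this threshold is sharp.
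\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Consider the regression model
\begin{equation}\label{model}
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
with a real response and a predictor in $\R^d$. Let $F_0$ and $\F=(F_1,\dots,F_d)$ be the marginal distribution functions of $Y$ and $X$. The copula regression method of \citet{Noh} postulates a parametric copula density $c(\cdot,\vartheta)$ for $(Y,X)$, with margin $c_X(\cdot,\vartheta)$ for $X$. It approximates $m$ by
\begin{equation}\label{mtheta}
m(x,\vartheta)=\frac{\E\bigl(Yc(F_0(Y),\F(x),\vartheta)\bigr)}{c_X(\F(x),\vartheta)}\,,
\end{equation}
which can be estimated without smoothing. A wrong family can make this approximation very poor \citep{DVV}. \citet{DD} therefore proposed to quantify its quality by
\begin{equation}\label{M2intro}
M^2=\int\bigl(m(x)-m(x,\vartheta^*)\bigr)^2c_X(\F(x),\vartheta^*)^2p(x)^2\dd x\,,
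\end{equation}
where $\vartheta^*$ is the pseudo-true parameter and $p$ is the density of $X$. They study confidence intervals for $M^2$ and tests of
\begin{equation}\label{hyp}
H_0:M^2\le\bD\quad\text{versus}\quad H_1:M^2>\bD\,.
\end{equation}

Their estimator $W_n$ is a kernel statistic of the type introduced by \citet{Zheng}. As in earlier work on parametric models \citep{Dette99,DS}, the theory has two separate parts: a limit theorem at rate $nh^{d/2}$ under correct specification, and one at rate $\sqrt n$ under a fixed alternative. The self-normalized confidence interval of \citet[Theorem~4.1]{DD} rests on the second part. It therefore comes without a guarantee when $M^2$ is zero or small relative to the sample size, which is the situation in which one would like to use the model. To pass from the centering constant of $W_n$ to $M^2$, their Remark~4.3 assumes $2+\lceil d/2\rceil$ derivatives. Their proofs also use independence of $\varepsilon$ and $X$, and Lipschitz continuity of $c$ on the closed unit cube. The latter fails for the Gaussian, Student and Clayton families.

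In this paper we construct a standard error $\hat\tau_n$ such that
\begin{equation}\label{mainintro}
\sup_{P\in\cP}\,\sup_{x\in\R}\,\Bigl|\PP_P\Bigl(\frac{W_n-\mu_n}{\hat\tau_n}\le x\Bigr)-\Phi(x)\Bigr|\longrightarrow0\,.
\end{equation}
Here $\mu_n$ is a smoothed version of $M^2$. The class $\cP$ imposes no lower bound on $M^2$ or on the variance of the influence function, no smoothness on $m$ or $p$, and no independence of $\varepsilon$ and $X$. The three families just mentioned are admitted. From \eqref{mainintro} we obtain a test of \eqref{hyp} with uniform asymptotic level for all $\bD\ge0$. If the function whose square is integrated in \eqref{M2intro} has Sobolev smoothness $s>0$, and $Y$ has enough moments, we obtain uniformly valid confidence intervals with length of order
\[
\sigma/\sqrt n+n^{-4s/(4s+d)}\,,
\]
where $\sigma$ is the standard deviation of the influence function and vanishes with $M$. We prove a matching lower bound. For $s>d/4$ the estimator is efficient, with a bandwidth that does not depend on $s$. Along the way we correct the limiting variance given by \citet{DD} under fixed alternatives.

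Several ingredients are known from other problems. The threshold $d/4$ and the rate $n^{-4s/(4s+d)}$ are classical for quadratic functionals of a density \citep{BR,BM,Laurent}, and our treatment of the bias follows \citet{GN}. \citet{CCJ} introduced the idea of keeping both the linear and the quadratic part of a kernel $U$-statistic and correcting the variance estimator for double counting. Uniform normal approximations in a similar spirit were obtained by \citet{LS} for model comparison and by \citet{LeMinh} for exchangeable arrays. \citet{Robins} prove asymptotic normality of quadratic estimators in the low smoothness regime, with preliminary estimators computed from an independent sample. These results do not apply to $W_n$, whose residuals depend on all ranks of the same sample through functions that are singular at the boundary of the cube. Our main technical step, Lemma~\ref{lem:res}, linearizes these residuals with an average absolute error of order $1/n$, up to a factor depending on the number of moments of $Y$. This error is negligible however degenerate the linear part of $W_n$ may be.

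Section~\ref{sec2} describes the copula families we allow. Section~\ref{sec3} contains the uniform limit theorem, and Section~\ref{sec4} contains the standard error, the confidence intervals and the tests. Optimality is the subject of Section~\ref{sec5}, and Section~\ref{sec6} concludes. The theorems are proved in Appendix~\ref{appA} and the auxiliary lemmas in Appendix~\ref{appB}.

\section{Copula regression with unbounded densities}\label{sec2}

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent with a common law $P$ that has continuous margins. The symbols $Z,Z',Z''$ denote further independent copies. For a point $z=(y,x)$ we write
\[
u_0=F_0(y),\qquad \bu=(u_1,\dots,u_d)=\F(x),\qquad t_j=\log\frac{u_j}{1-u_j},\qquad t=(t_0,\dots,t_d)\,.
\]
Thus $u_j=\Lambda(t_j)$ for the logistic distribution function $\Lambda$. Primes, indices and capital letters carry over, so that $u_0'$ belongs to $z'$ and $U_{ij},\bU_i,T_i$ belong to $Z_i$. We abbreviate $\bar v=v(1-v)$ for $v\in(0,1)$. The estimate $\hat U_{ij}$ is the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$ divided by $n+1$, and $\hat T_{ij}=\Lambda^{-1}(\hat U_{ij})$. This scaling is also used in the numerical work of \citet{DD}.

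Put $\ell(t,\vartheta)=\log c(\Lambda(t_0),\dots,\Lambda(t_d),\vartheta)$ and $\LL(\vartheta)=\E\,\ell(T,\vartheta)$. The pseudo-true parameter $\vartheta^*$ maximizes $\LL$ over $\Theta\subset\R^l$. The pseudo-likelihood estimator $\hat\vartheta_n$ is a measurable maximizer of $\hat\LL(\vartheta)=n^{-1}\sum_i\ell(\hat T_i,\vartheta)$; see \citet{GGR}, and \citet{CF} for the misspecified case. We set $m^*=m(\cdot,\vartheta^*)$. The fitted values are
\[
\hat m(X_i)=\frac{1}{n\,c_X(\hat\bU_i,\hat\vartheta_n)}\sum_{k=1}^nY_k\,c(\hat U_{k0},\hat\bU_i,\hat\vartheta_n)\,.
\]

Growth conditions at the boundary of the cube are customary for rank statistics \citep{RSZ}. We formulate ours on the logistic scale.

\begin{definition}\label{def:tame}
A function $f:(0,1)^k\times\Theta\to(0,\infty)$ is \emph{tame} if $\tilde f(t,\vartheta)=\log f(\Lambda(t_1),\dots,\Lambda(t_k),\vartheta)$ is three times continuously differentiable and the following bounds hold for some $C,a<\infty$. The function $\tilde f$ and its partial derivatives up to order three are bounded in absolute value by $C(1+|t|)^a$, and $|\nabla_t\tilde f|\le C(1+|t|)^{1/2}$.
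\end{definition}

\begin{lemma}\label{lem:ex}
Let $\Theta$ be compact. In each of the following cases $c$ and $c_X$ are tame, for every $d$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The density $c$ is positive and $C^3$ on $[0,1]^{d+1}\times\Theta$. Examples are the Frank family with $\Theta\subset(0,\infty)$ and the bivariate FGM family with $\Theta\subset(-1,1)$.
\item The family is Gaussian, or Student with fixed degrees of freedom, with a nonsingular correlation matrix that is a $C^3$ function of $\vartheta$.
\item The family is the Clayton family with $\Theta\subset(0,\infty)$.
\end{enumerate}
\end{lemma}

\section{The measure of deviation and a uniform limit theorem}\label{sec3}

\subsection{The distance and its estimator}
We allow a general weight $w(\bu,\vartheta)$ and define
\[
r(z)=w(\bu,\vartheta^*)\bigl(y-m^*(x)\bigr),\qquad g(x)=\E(r(Z)\mid X=x)\,p(x),\qquad M^2=\int g(x)^2\dd x\,.
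\]
With $K_h=h^{-d}K(\cdot/h)$ and $\hat r_i=w(\hat\bU_i,\hat\vartheta_n)(Y_i-\hat m(X_i))$, the estimator and its centering are
\begin{equation}\label{Wn}
W_n=\frac1{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)\hat r_i\hat r_j\,,\qquad \mu_n=\int (K_h*g)\,g\dd x\,.
\end{equation}
The choice $w=c_X$ gives the distance \eqref{M2intro} and the statistic of \citet{DD}. For $d=1$ this means $w=1$. Put $\chi=wc/c_X$. Throughout the paper we fix $q>4$ and make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The set $\Theta$ is compact and convex, the functions $c$, $c_X$, $w$ are tame, and $w$ is bounded.
\item\label{A2} The kernel $K$ is bounded, continuous, symmetric and integrable, with $\int K=1$ and $K(0)\neq0$. For some $\gamma\in(4/q,1]$ and all large $n$ we have $n^{-2+\gamma}\le h^d\le n^{-\gamma}$.
\end{enumerate}
For a fixed constant $C_0$, let $\cP$ be the class of all laws $P$ with the following properties.
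\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $F_0$ is continuous, $\E|Y|^q\le C_0$, and $X$ has a density $p\le C_0$.
\item\label{P2} The ball of radius $1/C_0$ around $\vartheta^*$ lies in $\Theta$, and $\LL(\vartheta^*)-\LL(\vartheta)\ge|\vartheta-\vartheta^*|^2/C_0$ on $\Theta$.
\item\label{P3} $\E\,\chi(v,\bU,\vartheta^*)\le C_0$ for all $v\in(0,1)$.
\item\label{P4} $\E\bigl(r(Z)^2\mathbf 1\{|X|\le C_0\}\bigr)\ge1/C_0$.
\end{enumerate}
For a single law and large $C_0$, condition \ref{P2} asks for a unique interior maximizer with nonsingular Hessian, and \ref{P4} only excludes that $Y=m^*(X)$ almost surely. Condition \ref{P3} holds for every law if $\chi$ is bounded. Since $\int c(v,\bu,\vartheta)\dd\bu=1$, it also holds for every law if $d=1$, and more generally whenever the true copula density of $X$ is at most a multiple of $c_X(\cdot,\vartheta^*)$. The original weight $w=c_X$ is therefore covered for all families in Lemma~\ref{lem:ex} if $d=1$, and for those in part (a) in every dimension. If $c_X$ is unbounded, one can take $w=1$.

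\subsection{The influence function}
We have $r(z)=\E R(z,Z')$ with
\[
R(z,z')=y\,w(\bu,\vartheta^*)-y'\chi(u_0',\bu,\vartheta^*)\,.
\]
Let $\dot R(z,z')$ be the gradient of this expression with respect to $(t_0',t_1,\dots,t_d,\vartheta)$ at $\vartheta=\vartheta^*$, with $y,y'$ held fixed. The effect of estimating these arguments is described by
\[
\zeta(v,v')=\frac{\mathbf 1\{v'\le v\}-v}{v(1-v)}\,,\qquad
\eta(z)=J^{-1}\Bigl\{S(t)+\sum_{j=0}^d\E\bigl(\partial_{t_j}S(T)\,\zeta(U_j,u_j)\bigr)\Bigr\},
\]
where $S(t)=\nabla_\vartheta\ell(t,\vartheta^*)$ and $J=-\nabla^2\LL(\vartheta^*)$. We collect these functions in the vector
\[
\Xi(z,z',z'')=\bigl(\zeta(u_0',u_0''),\zeta(u_1,u_1''),\dots,\zeta(u_d,u_d''),\eta(z'')^\top\bigr)^\top.
\]
For $G:\R^d\to\R$ we define the centered function
\begin{equation}\label{Aop}
\begin{split}
\A G(z)={}&G(x)r(z)+\E\bigl(G(X)R(Z,z)\bigr)-2\E\bigl(G(X)r(Z)\bigr)\\
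&+\E\bigl(G(X)\dot R(Z,Z')^\top\Xi(Z,Z',z)\bigr)\,.
\end{split}
\end{equation}
Finally, let $\psi=2\A g$ and $\sigma^2=\E\psi(Z)^2$. Lemma~\ref{lem:trunc} shows that $\sigma\le C(\int g^4)^{1/4}$ and that this bound is itself bounded on $\cP$. In particular, $\sigma=0$ if $M=0$.

\subsection{Behavior under the null hypothesis, local and fixed alternatives}
Define
\begin{gather*}
\sigma_{1,n}^2=4\,\E\bigl(\A(K_h*g)(Z)^2\bigr),\qquad
\sigma_{0,n}^2=2h^d\,\E\bigl(K_h(X-X')^2r(Z)^2r(Z')^2\bigr),\\
\tau_n^2=\frac{\sigma_{1,n}^2}{n}+\frac{\sigma_{0,n}^2}{n^2h^d}\,.
\end{gather*}
Uniform convergence in distribution is understood as in \eqref{mainintro}.

\begin{theorem}\label{thm:clt}
Under \emph{\ref{A1}} and \emph{\ref{A2}},
\[
\frac{W_n-\mu_n}{\tau_n}\tod\NN(0,1)\qquad\text{uniformly over }\cP\,.
\]
Moreover, there is a constant $C$ such that $\sigma_{1,n}\le C$ and $1/C\le\sigma_{0,n}\le C$ for all $P\in\cP$ and all large $n$.
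\end{theorem}

The two classical regimes follow by fixing $P$. If $M^2=0$, then $nh^{d/2}W_n$ is asymptotically centered normal with variance $2\int K^2\int\E(r^2\mid X=x)^2p(x)^2\dd x$. This does not require the copula itself to be correctly specified. If $nh^d\to\infty$, then $\sqrt n(W_n-\mu_n)\tod\NN(0,\sigma^2)$, because $K_h*g\to g$ in $L^4$.

\begin{remark}\label{rem:var}
The variance $\sigma^2$ differs from the one in \citet[Theorem~3.3]{DD}, which treats $g(X)r(Z)$ as uncorrelated with the effect of estimating $m^*$. For an example, take the FGM family, $X\sim\NN(0,1)$ and $Y=X^2-1+\varepsilon$ with an independent $\varepsilon\sim\NN(0,\sigma_\varepsilon^2)$. By symmetry $\vartheta^*=0$, $m^*=0$, and the last term in \eqref{Aop} vanishes for $G=g$. Hence
\[
\psi(z)=2\bigl(g(x)y-M^2\bigr)-2y\,\E g(X)\,.
\]
Their formula is the sum of the variances of the two terms. The omitted cross term is $-8\,\E g(X)\,\E(g(X)Y^2)=(1-4\sigma_\varepsilon^2)/(8\pi)$. Their self-normalized procedure does not use the value of the variance.
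\end{remark}

\section{Uniformly valid confidence intervals and tests of relevant hypotheses}\label{sec4}

We estimate $\tau_n$ from half samples \citep{McCarthy}, so that \eqref{Aop} never has to be evaluated. For $\cS\subset\{1,\dots,n\}$ let $W(\cS)$ be the statistic \eqref{Wn} computed from $(Z_i)_{i\in\cS}$. The ranks, the parameter and the residuals are recomputed, while $h$ is kept. Let $b_n\to\infty$ be any sequence of integers. Independently of the data, draw $b_n$ independent and uniformly distributed pairs $(\cS_b^+,\cS_b^-)$ of disjoint sets of size $\lfloor n/2\rfloor$. With $\zq_\beta=\Phi^{-1}(\beta)$, put
\begin{gather}
\hat\varsigma_n=\frac{\operatorname{median}_{b\le b_n}|W(\cS_b^+)-W(\cS_b^-)|}{2\,\zq_{3/4}}\,,\qquad
\hat\sigma_{0,n}^2=\frac{2h^d}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j)^2\hat r_i^2\hat r_j^2\,,\nonumber\\
\hat\tau_n^2=\max\Bigl\{\hat\varsigma_n^2-\frac{\hat\sigma_{0,n}^2}{n^2h^d}\,,\ \frac{\hat\sigma_{0,n}^2}{n^2h^d}\Bigr\}\,.\label{tauhat}
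\end{gather}
Here $\hat\sigma_{0,n}^2$ is the null variance estimator of \citet{DD}. Like the jackknife \citep{ES}, half sampling counts the variance of the quadratic part twice. The subtraction in \eqref{tauhat} removes the excess, as in \citet{CCJ}.

\begin{theorem}\label{thm:pivot}
Under \emph{\ref{A1}} and \emph{\ref{A2}}, uniformly over $\cP$,
\[
\frac{\hat\tau_n}{\tau_n}\overset{\PP}{\longrightarrow}1\qquad\text{and}\qquad\frac{W_n-\mu_n}{\hat\tau_n}\tod\NN(0,1)\,.
\]
\end{theorem}

For inference on $M^2$ itself, write $f^\ft(\xi)=\int e^{-i\xi^\top x}f(x)\dd x$. For $s,L>0$ let
\[
\cP_s=\{P\in\cP:[g]_s\le L\},\qquad [g]_s^2=(2\pi)^{-d}\int|\xi|^{2s}|g^\ft(\xi)|^2\dd\xi\,.
\]
Only $g$ is required to be smooth, so every $P\in\cP$ with $M^2=0$ lies in $\cP_s$. We use kernels with
\begin{equation}\label{kern}
0\le K^\ft\le1\qquad\text{and}\qquad 1-K^\ft(\xi)\le|\xi|^{2s}\,.
\end{equation}
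An example is $K^\ft(\xi)=1-(1-e^{-|\xi|^2})^k$ with an integer $k\ge s$. This kernel is a linear combination of Gaussian densities, and for $k=2$ it is a twicing kernel \citep{NHR}. We call intervals $\I_n$ \emph{honest} over $\cP_s$ if $\liminf_n\inf_{P\in\cP_s}\PP_P(M^2\in\I_n)\ge1-\alpha$. Define
\[
\hat\I_n=\bigl[W_n-\zq_{1-\alpha/2}\hat\tau_n,\ W_n+\zq_{1-\alpha/2}\hat\tau_n\bigr]\,.
\]

\begin{theorem}\label{thm:ci}
Assume \emph{\ref{A1}} and \emph{\ref{A2}}, and let $\alpha\in(0,1)$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $K^\ft\le1$, then $\limsup_n\sup_{P\in\cP}\PP_P(W_n-\zq_{1-\alpha}\hat\tau_n>M^2)\le\alpha$.
\item If \eqref{kern} holds and $nh^{2s+d/2}\to0$, then $(W_n-M^2)/\hat\tau_n\tod\NN(0,1)$ uniformly over $\cP_s$. In particular,
\[
\sup_{P\in\cP_s}\bigl|\PP_P(M^2\in\hat\I_n)-(1-\alpha)\bigr|\longrightarrow0\,.
\]
\item If \eqref{kern} holds and $h=n^{-2/(4s+d)}$, then $\hat\I_n+[0,L^2h^{2s}]$ is honest over $\cP_s$. With probability tending to one uniformly over $\cP_s$, its length is at most
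\begin{equation}\label{length}
C\bigl(\sigma/\sqrt n+n^{-4s/(4s+d)}\bigr)\,.
\end{equation}
\end{enumerate}
\end{theorem}

A bandwidth satisfying \ref{A2} and the condition in (b) exists if $q>\max\{4,2+d/(2s)\}$. The bandwidth in (c) satisfies \ref{A2} if $q>2+\max\{8s/d,d/(2s)\}$. We propose to reject the null hypothesis in \eqref{hyp} if
\begin{equation}\label{test}
W_n>\bD+\zq_{1-\alpha}\hat\tau_n\,.
\end{equation}

\begin{corollary}\label{cor:test}
Under the assumptions of Theorem~\emph{\ref{thm:ci}(a)}, the test \eqref{test} has asymptotic level $\alpha$ uniformly in $\bD\ge0$ and $P\in\cP$ with $M^2\le\bD$. It is consistent against every fixed alternative in $\cP$. Under the assumptions of Theorem~\emph{\ref{thm:ci}(b)}, uniformly in $\bD\ge0$ and $P\in\cP_s$,
\[
\PP_P\bigl(\pm(W_n-\bD)>\zq_{1-\alpha}\hat\tau_n\bigr)=\Phi\Bigl(\pm\frac{M^2-\bD}{\tau_n}-\zq_{1-\alpha}\Bigr)+o(1)\,.
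\]
\end{corollary}

The lower sign gives a test of $M^2\ge\bD$ against $M^2<\bD$. In both tests the threshold may tend to zero at any rate.

\begin{remark}\label{rem:sn}
The self-normalized statistic of \citet{DD} is not a uniform pivot. In the version of their Remark~4.5(b) it divides $W_n-\mu_n$ by $\int|W_{\lfloor nt\rfloor}-tW_n|\dd\nu(t)$, where $W_{\lfloor nt\rfloor}=\frac{\lfloor nt\rfloor-1}{n-1}W(\{1,\dots,\lfloor nt\rfloor\})$. Let $\nu$ be a probability measure with finite support in $(0,1)$. Along a sequence in $\cP$ with $\sigma_{1,n}^2/(n\tau_n^2)\to\kappa\in[0,1]$, the ratio converges in distribution to
\begin{equation}\label{snlimit}
\xi\Big/\int t\,\bigl|\mathbb B\bigl(\kappa t^{-1}+(1-\kappa)t^{-2}-1\bigr)\bigr|\dd\nu(t)\,,
\end{equation}
where $\xi\sim\NN(0,1)$ is independent of the Brownian motion $\mathbb B$; see Appendix~\ref{appA}. For $\kappa=1$ this is their limit, whereas $M^2=0$ gives $\kappa=0$. If $\nu$ is the point mass at $1/2$, for instance, \eqref{snlimit} is Cauchy with scale $2/\sqrt{3-2\kappa}$.
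\end{remark}

\section{Optimality properties}\label{sec5}

\subsection{Efficiency above the smoothness threshold}

\begin{theorem}\label{thm:eff}
Assume \emph{\ref{A1}}.
\begin{enumerate}[label=\emph{(\alph*)}]
\item Let $s>d/4$ and $h^d=(\log n)/n$, and let $K$ satisfy \emph{\ref{A2}} and \eqref{kern}. Then, uniformly over $\cP_s$,
\begin{equation}\label{eff}
\sqrt n(W_n-M^2)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_\PP(1),\qquad \sqrt n\,|\hat\I_n|=2\zq_{1-\alpha/2}\,\sigma+o_\PP(1)\,.
\end{equation}
\item Let $d=1$ or let $\chi$ be bounded. For $P\in\cP$ and a bounded $f$ with $\E f(Z)=0$, put $\mathrm dP_\epsilon=(1+\epsilon f)\dd P$. Then $\epsilon\mapsto M^2(P_\epsilon)$ has derivative $\E(\psi(Z)f(Z))$ at zero.
\end{enumerate}
\end{theorem}

Part (a) holds for every $q>4$. In the setting of part (b), $\psi$ is the efficient influence function of $M^2$ in the nonparametric model. Then $\sigma^2$ is the information bound, and the expansion in \eqref{eff} means that $W_n$ is asymptotically efficient \citep[Section~25.3]{vdV}. Self-normalization does not reach the length in \eqref{eff}. With the ten-point measure and the quantile $6.978$ reported in \citet[Section~5.2]{DD}, the limit of $\sqrt n$ times the length of their $90\%$ interval has mean $4.60\,\sigma$. For $\hat\I_n$ the limit is $3.29\,\sigma$.

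\subsection{A lower bound for the length of honest intervals}

\begin{theorem}\label{thm:lower}
Assume \emph{\ref{A1}}, and let $s>0$ and $\alpha\in(0,1/3)$. Suppose that $P_0$ satisfies the conditions defining $\cP_s$ with constants smaller than $C_0$ and $L$, and has a Lebesgue density that is bounded away from zero on some open box. Then there are $c_0,\rho_0>0$ and laws $P_\rho\in\cP_s$, $0<\rho\le\rho_0$, with $M^2(P_\rho)=M^2(P_0)+\rho^2$ and the following property. Every sequence of possibly randomized intervals $\I_n$ that is honest over $\cP_s$ satisfies
\[
\liminf_{n\to\infty}\ \inf_{0\le\rho\le\rho_0}\PP_{P_\rho}\Bigl(|\I_n|\ge c_0\bigl(\rho/\sqrt n+n^{-4s/(4s+d)}\bigr)\Bigr)\ge1-3\alpha\,.
\]
If $M^2(P_0)=0$, then also $\sigma(P_\rho)\le C\rho$.
\end{theorem}

Take for $P_0$ a correctly specified law. Then the order of \eqref{length} cannot be improved at any of the laws $P_\rho$, which realize every deviation $M\in[0,\rho_0]$. Furthermore $\sigma(P_0)=0$, while $n^{-4s/(4s+d)}\ge n^{-1/2}$ for $s\le d/4$. Hence no honest interval has the length in \eqref{eff} when $s\le d/4$.

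\section{Conclusion and outlook}\label{sec6}

One studentized statistic serves for the classical specification test, for relevant hypotheses with arbitrary thresholds, and for confidence intervals of optimal length. The user need not know whether the model is correct, nearly correct or clearly wrong.

Our assumptions are not nested with those of \citet{DD}. We drop independent errors, differentiability of $m$ and $p$, boundedness of the copula density and the condition $nh^d\to\infty$. In return we use positivity and a third derivative of $c$, more than four moments of $Y$, a bandwidth of polynomial order and, for $d\ge2$ and unbounded $\chi$, condition \ref{P3}. All results are asymptotic, and we have not studied finite sample behavior. A pseudo-true parameter on the boundary of $\Theta$, unbounded weights and data-driven bandwidths remain open.

\appendix

\section{Proofs of Main Theorems}\label{appA}

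\subsection*{Notation and three lemmas}
To prove a uniform statement it suffices to argue along an arbitrary sequence $P=P_n$ in the class, and we do so. Constants $C$ do not depend on $n$ or $P$. The symbol $\|\cdot\|_k$ denotes the norm of $L^k(P)$ for functions of $z$, and the Lebesgue norm for functions on $\R^d$. Since $p\le C_0$, the second dominates the first up to a constant.

Adapting a notation of \citet{EKY}, we write $\xi\prec b$ or $\xi=O_\prec(b)$ if, for every $\epsilon>0$, we have $|\xi|\le n^\epsilon b$ with probability tending to one. If $\xi$ and $b$ depend on indices or on points $z$, the inequality is required for all of them simultaneously. By Markov's inequality, $\E|\xi|\prec b$ implies $\xi\prec b$ for a single variable $\xi$ and deterministic $b$. Put
\[
n_*=n\log n,\qquad B=n_*^{1/q},\qquad A=1+\frac1{nh^d},\qquad \omega_n=\frac1{nh^{d/2}},\qquad \varrho_n=\frac{AB^2}n\,.
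\]
By \ref{A2} there is an $\epsilon_0>0$ such that, for large $n$,
\begin{equation}\label{key}
\varrho_n/\omega_n=B^2(h^{d/2}+\omega_n)\le2B^2n^{-\gamma/2}\le n^{-\epsilon_0},\qquad AB^4/n\le2B^4n^{-\gamma}\le n^{-\epsilon_0}.
\end{equation}
In particular, $O_\prec(\varrho_n)=o_\PP(\omega_n)$. Let
\[
I(z)=\mathbf 1\Bigl\{|y|\le B,\ \min_{0\le j\le d}\bar u_j\ge1/n_*\Bigr\},\qquad D(z)=\min\Bigl\{n_*,\max_{0\le j\le d}1/\bar u_j\Bigr\},\qquad D_i=D(Z_i)\,.
\]
Then $\PP(I(Z)=0)\le C/n_*$ and $\E D(Z)\le C\log n$. Hence $\sum_iD_i\prec n$. The event that $I(Z_i)=1$ for all $i\le n$ has probability tending to one. Pathwise estimates are made on this event, and expectations are always unconditional.

We define $R_n(z,z')=I(z)I(z')R(z,z')$, and $\dot R_n$ in the same way. Further,
\begin{gather*}
r_n(z)=\E R_n(z,Z'),\qquad g_n(x)=\E(r_n(Z)\mid X=x)p(x),\qquad G_n=K_h*g_n,\qquad\tilde\mu_n=\int G_ng_n\,,\\
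\eta_n(z)=J^{-1}\Bigl\{I(z)S(t)-\E(I(Z)S(T))+\sum_{j=0}^d\E\bigl(I(Z)\partial_{t_j}S(T)\zeta(U_j,u_j)\bigr)\Bigr\}\,.
\end{gather*}
Let $\Xi_n$ and $\A_n$ be obtained from $\Xi$ and $\A$ by inserting $R_n,\dot R_n,r_n,\eta_n$. Finally, put
\begin{align*}
\lambda_n(z,z'')&=R_n(z,z'')-r_n(z)+\E\bigl(\dot R_n(z,Z')^\top\Xi_n(z,Z',z'')\bigr),\\
\phi_n(z)&=\E\bigl(G_n(X)\lambda_n(Z,z)\bigr),\\
\psi_n(z)&=2\A_nG_n(z)=2\bigl(r_n(z)G_n(x)-\tilde\mu_n+\phi_n(z)\bigr),\\
H_n(z,z')&=K_h(x-x')r_n(z)r_n(z')-r_n(z)G_n(x)-r_n(z')G_n(x')+\tilde\mu_n\,.
\end{align*}
Then $\E\psi_n(Z)=0$ and $\E H_n(z,Z)=0$. The first lemma controls the truncation.

\begin{lemma}\label{lem:trunc}
\begin{enumerate}[label=\emph{(\alph*)}]
\item We have $\|r\|_q+\|g\|_q\le C$ and $|r_n|,|g_n|,|G_n|\le CB$. For $k=1,2,4$ we have $\|r-r_n\|_k+\|g-g_n\|_k\le CBn^{-1/k}$.
\item For all $G$,
\[
\|\A G\|_2\le C\|G\|_4,\qquad\|\A_nG\|_2\prec B\|G\|_2,\qquad\|(\A-\A_n)G\|_2\prec B^2n^{-1/2}\|G\|_q\,.
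\]
\item We have $1/C\le\sigma_{0,n}\le C$. Both $2h^d\E(K_h(X-X')^2r_n(Z)^2r_n(Z')^2)$ and $2h^d\E H_n(Z,Z')^2$ equal $\sigma_{0,n}^2+o(1)$.
\end{enumerate}
\end{lemma}

The second lemma linearizes the residuals. It is stated for subsamples, with the truncation still determined by $n$.

\begin{lemma}\label{lem:res}
\begin{enumerate}[label=\emph{(\alph*)}]
\item We have $\E\lambda_n(z,Z'')=0$, $\lambda_n(z,z'')\prec BD(z'')$ and $\E|\lambda_n(Z,z'')|\prec B$. Consequently $\E\lambda_n(Z,Z'')^2\prec B^2$ and $|\phi_n|+|\psi_n|\prec B^2$.
\item Let $N\le n$ with $\liminf N/n>0$, and compute $\hat r_1,\dots,\hat r_N$ from $Z_1,\dots,Z_N$. Put $\delta_i=\hat r_i-r_n(Z_i)$ and $\bar\lambda_i=N^{-1}\sum_{k\ne i}\lambda_n(Z_i,Z_k)$. Then
\[
\sum_{i=1}^N|\delta_i-\bar\lambda_i|\prec B\qquad\text{and}\qquad\sum_{i=1}^N\delta_i^2\prec B^2\,.
\]
\end{enumerate}
\end{lemma}

Parts (a) and (b) of Lemma~\ref{lem:trunc} and Young's inequality give $\sigma_{1,n}\le C$ and
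\begin{equation}\label{psiapprox}
\|\psi_n-2\A(K_h*g)\|_2\prec B^2n^{-1/2}\le\sqrt n\,\varrho_n\,.
\end{equation}
Together with part (c) and \eqref{key}, this shows that $\tau_n\ge\omega_n/C$ and
\begin{equation}\label{varapprox}
\frac{\E\psi_n^2}{n}=\frac{\sigma_{1,n}^2}{n}+o(\tau_n^2),\qquad \frac{2\E H_n^2}{n^2}=\sigma_{0,n}^2\omega_n^2+o(\tau_n^2)\,.
\end{equation}

\begin{lemma}\label{lem:clt}
Let $a_i,b_{ij}$ be uniformly bounded constants, which may depend on $n$, and let
\[
\Sigma_n=\frac1n\sum_{i\le n}a_i\psi_n(Z_i)+\frac1{n^2}\sum_{j<i\le n}b_{ij}H_n(Z_i,Z_j)\,.
\]
If $\Var(\Sigma_n)/\tau_n^2\to v$, then $\Sigma_n/\tau_n\tod\NN(0,v)$.
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:clt}}
We show that for every set $\cS$ of size $N$ with $\liminf N/n>0$,
\begin{equation}\label{expansion}
\begin{gathered}
W(\cS)-\mu_n=\cT(\cS)+O_\prec(\varrho_n),\\
\cT(\cS)=\frac1N\sum_{i\in\cS}\psi_n(Z_i)+\frac1{N(N-1)}\sum_{i\ne j\in\cS}H_n(Z_i,Z_j)\,.
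\end{gathered}
\end{equation}
The theorem then follows from the case $N=n$, \eqref{key}, \eqref{varapprox} and Lemma~\ref{lem:clt}.

We may take $\cS=\{1,\dots,N\}$. Let $\bK$ be the symmetric matrix with zero diagonal and entries $K_h(X_i-X_j)/(N-1)$. Given $X_i$, the variables $h^d|K_h(X_i-X_j)|$, $j\ne i$, are independent and bounded, with mean at most $Ch^d$. The exponential of their sum therefore has mean at most $\exp(Cnh^d)$. Markov's inequality and a union bound give
\begin{equation}\label{rows}
\|\bK\|_{\mathrm{op}}\le\max_i\sum_j|\bK_{ij}|\prec A\,.
\end{equation}
Let $\mathbf r=(r_n(Z_i))_{i\le N}$, so that $W(\cS)=N^{-1}(\mathbf r+\delta)^\top\bK(\mathbf r+\delta)$. By \eqref{rows} and Lemma~\ref{lem:res}(b), both $\delta^\top\bK\delta$ and $(\delta-\bar\lambda)^\top\bK\mathbf r$ are $O_\prec(AB^2)$. Hence
\begin{equation}\label{twoterms}
W(\cS)=N^{-1}\mathbf r^\top\bK\mathbf r+2N^{-1}\mathbf r^\top\bK\bar\lambda+O_\prec(\varrho_n)\,.
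\end{equation}
By the definition of $H_n$, the first term equals $\tilde\mu_n+\cT(\cS)-2N^{-1}\sum_i\phi_n(Z_i)$. Moreover,
\[
|\mu_n-\tilde\mu_n|\le2\|G_n\|_\infty\|g-g_n\|_1+C\|g-g_n\|_2^2\le CB^2/n\,.
\]
For the second term in \eqref{twoterms} we write
\[
N^{-1}\mathbf r^\top\bK\bar\lambda=\frac1{N^2(N-1)}\sum_{j}\sum_{i\ne j}\sum_{k\ne j}f_{ijk},\qquad f_{ijk}=K_h(X_i-X_j)r_n(Z_i)\lambda_n(Z_j,Z_k)\,.
\]
By \eqref{rows} and Lemma~\ref{lem:res}(a), the summands with $k=i$ contribute $O_\prec(n^{-2}AB^2\sum_iD_i)=O_\prec(\varrho_n)$. The other summands form $(N-2)/N$ times a $U$-statistic of order three. Its kernel satisfies
\[
\E(f_{123}\mid Z_1,Z_2)=0,\qquad \E(f_{123}\mid Z_3)=\phi_n(Z_3),\qquad \E f_{123}^2\le CB^2h^{-d}\E\lambda_n^2\prec B^4h^{-d}.
\]
Since $\sup_x\E|K_h(x-X)|\le C$, the Cauchy--Schwarz inequality shows that $\E(f_{123}\mid Z_1,Z_3)$ and $\E(f_{123}\mid Z_2,Z_3)$ have second moments at most $CB^2\E\lambda_n^2\prec B^4$. By the Hoeffding decomposition, the $U$-statistic differs from $N^{-1}\sum_k\phi_n(Z_k)$ by a variable with second moment
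\[
O_\prec\bigl(B^4n^{-2}+B^4n^{-3}h^{-d}\bigr)=O_\prec(\varrho_n^2)\,.
\]
As $\phi_n\prec B^2$, the factor $(N-2)/N$ can be dropped. This proves \eqref{expansion}. \qed

\subsection*{Proof of Theorem~\ref{thm:pivot} and Remark~\ref{rem:sn}}
Let $\tilde\sigma_{0,n}^2$ be defined like $\hat\sigma_{0,n}^2$, with $r_n(Z_i)$ in place of $\hat r_i$. Lemma~\ref{lem:res}(b) gives $\delta_i\prec B$, and hence $\hat r_i\hat r_j-r_n(Z_i)r_n(Z_j)\prec B(|\delta_i|+|\delta_j|)$. Since $h^dK_h^2\le C|K_h|$, Minkowski's inequality and \eqref{rows} yield
\[
(\hat\sigma_{0,n}-\tilde\sigma_{0,n})^2\prec \frac{AB^2}n\sum_i\delta_i^2\prec \frac{AB^4}n\,.
\]
The kernel of the $U$-statistic $\tilde\sigma_{0,n}^2$ lies in $[0,CB^4h^{-d}]$. Its mean is at most $C$, and its conditional mean given one argument is at most $CB^4$. Thus $\Var(\tilde\sigma_{0,n}^2)\le CAB^4/n$. By \eqref{key} and Lemma~\ref{lem:trunc}(c), $\hat\sigma_{0,n}/\sigma_{0,n}\to1$ in probability.

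If $\cS,\cS'$ have sizes $N,N'$ and $k$ common elements, orthogonality gives
\begin{equation}\label{cov}
\Cov\bigl(\cT(\cS),\cT(\cS')\bigr)=\frac{k}{NN'}\E\psi_n^2+\frac{2k(k-1)}{N(N-1)N'(N'-1)}\E H_n^2\,.
\end{equation}
Put $\varsigma_n^2=\tau_n^2+\sigma_{0,n}^2\omega_n^2\in[\tau_n^2,2\tau_n^2]$ and $V_b=(W(\cS_b^+)-W(\cS_b^-))/(2\varsigma_n)$. Define $\tilde V_b$ in the same way with $\cT$ in place of $W$. By \eqref{expansion}, $V_b-\tilde V_b=o_\PP(1)$ for $b=1,2$.

Condition on the first two splits. By \eqref{cov} and \eqref{varapprox}, $\tilde V_1$ and $\tilde V_2$ have variance $1+o(1)$. The sizes of the four sets $\cS_1^\pm\cap\cS_2^\pm$ are hypergeometric, so they lie within $n^{2/3}$ of $n/4$ with probability tending to one. For such splits the four covariances \eqref{cov} agree up to $o(\tau_n^2)$, and $\Cov(\tilde V_1,\tilde V_2)\to0$. We apply Lemma~\ref{lem:clt} and the Cram\'er--Wold device along subsequences on which $\varsigma_n/\tau_n$ converges. It follows that $(V_1,V_2)$ converges in distribution to a pair of independent standard normal variables.

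We now use the argument of \citet{Hoeffding}. The $V_b$ are exchangeable. So for $x>0$ the variable $b_n^{-1}\sum_b\mathbf 1\{|V_b|\le x\}$ has mean tending to $2\Phi(x)-1$ and variance tending to zero. Hence the median of the $|V_b|$ tends to $\zq_{3/4}$ in probability, that is, $\hat\varsigma_n/\varsigma_n\to1$. The first entry of the maximum in \eqref{tauhat} is therefore $\tau_n^2(1+o_\PP(1))$, and the second is at most $\tau_n^2(1+o_\PP(1))$. Together with Theorem~\ref{thm:clt} this proves Theorem~\ref{thm:pivot}.

For Remark~\ref{rem:sn}, put $\cT_t=\cT(\{1,\dots,\lfloor nt\rfloor\})$. By \eqref{expansion}, $W_{\lfloor nt\rfloor}-tW_n=t(\cT_t-\cT_1)+o_\PP(\tau_n)$. By \eqref{cov}, $\Cov(\cT_{t'},\cT_t)/\tau_n^2\to\kappa/t+(1-\kappa)/t^2$ for $t'\le t$. Lemma~\ref{lem:clt} and the continuous mapping theorem give \eqref{snlimit}. \qed

\subsection*{Proof of Theorem~\ref{thm:ci} and Corollary~\ref{cor:test}}
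By Plancherel's theorem,
\[
M^2-\mu_n=(2\pi)^{-d}\int\bigl(1-K^\ft(h\xi)\bigr)|g^\ft(\xi)|^2\dd\xi\,.
\]
This is nonnegative if $K^\ft\le1$, so (a) follows from Theorem~\ref{thm:pivot}. Under \eqref{kern} we have, on $\cP_s$,
\begin{equation}\label{bias}
\|K_h*g-g\|_2^2\le M^2-\mu_n\le L^2h^{2s}\,.
\end{equation}
The condition in (b) says that $h^{2s}=o(\omega_n)$, so the bias is $o(\tau_n)$ and (b) follows. Honesty in (c) follows from \eqref{bias} as well.

Suppose now that $h^{2s}\le C\omega_n$, as in both (b) and (c). By \eqref{bias} and Lemma~\ref{lem:trunc}(b),
\[
n^{-1}\|\A(K_h*g-g)\|_2^2\prec B^2h^{2s}/n+B^4/n^2\le C\varrho_n\omega_n\,.
\]
With \eqref{key} and \eqref{psiapprox} we conclude that
\begin{equation}\label{tausigma}
\|\psi_n-\psi\|_2=o(\sqrt n\,\omega_n),\qquad \tau_n^2=(1+o(1))\bigl(\sigma^2/n+\sigma_{0,n}^2\omega_n^2\bigr)\,.
\end{equation}
In (c) we have $\omega_n=h^{2s}=n^{-4s/(4s+d)}$, which gives \eqref{length}.

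The level statement of the corollary follows from (a). Consistency holds because $\tau_n\to0$ and, for fixed $P$, $\mu_n\to M^2$. In case (b) the variables $\{\pm(W_n-M^2)-\zq_{1-\alpha}\hat\tau_n\}/\tau_n$ converge to $\NN(-\zq_{1-\alpha},1)$ uniformly in Kolmogorov distance, which gives the rejection probabilities. \qed

\subsection*{Proof of Theorem~\ref{thm:eff}}
(a) The bandwidth satisfies \ref{A2} for any $\gamma\in(4/q,1)$, and $h^{2s}=o(\omega_n)$, $\sqrt n\,\omega_n\to0$. The quadratic part of \eqref{expansion} is $O_\PP(\omega_n)$. Both claims now follow from \eqref{expansion}, \eqref{bias}, \eqref{tausigma} and Theorem~\ref{thm:pivot}.

(b) All expectations refer to $P$. Put $e_j(v)=\E(f(Z)\zeta(v,U_j))$, so that $|e_j|\le2\|f\|_\infty$. Under $P_\epsilon$ the coordinate $u_j$ of a point $z$ becomes $u_j+\epsilon\bar u_je_j(u_j)$, and $t_j$ becomes
\[
t_{j,\epsilon}=t_j+\log\bigl(1+\epsilon(1-u_j)e_j(u_j)\bigr)-\log\bigl(1-\epsilon u_je_j(u_j)\bigr)\,.
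\]
For small $|\epsilon|$ its derivative in $\epsilon$ is continuous and uniformly bounded, and it equals $e_j(u_j)$ at zero. By tameness, $\LL_\epsilon(\vartheta)=\E((1+\epsilon f(Z))\ell(T_\epsilon,\vartheta))$ tends to $\LL$ uniformly, and $\nabla\LL_\epsilon(\vartheta)$ is $C^1$ in $(\epsilon,\vartheta)$. By \ref{P2} and the implicit function theorem, the maximizer $\vartheta_\epsilon$ is unique and $C^1$ near zero, with derivative $\E(f(Z)\eta(Z))$ at zero.

Let $R_\epsilon$ and $\chi_\epsilon$ be $R$ and $\chi$ evaluated at the perturbed arguments. Put
\[
\Psi_\epsilon(z,z')=(1+\epsilon f(z))(1+\epsilon f(z'))R_\epsilon(z,z'),\qquad \Pi\Psi(x)=p(x)\E(\Psi(Z,Z')\mid X=x)\,.
\]
Then $M^2(P_\epsilon)=\|\Pi\Psi_\epsilon\|_2^2$. Also $|\partial_\epsilon\Psi_\epsilon|\le C(1+\chi_\epsilon)\Upsilon$, where
\begin{equation}\label{Ups}
\Upsilon(z,z')=(|y|+|y'|)(1+|t|+|t'|)^a\,.
\end{equation}
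Both margins of the measure $\Q_\epsilon=(1+\chi_\epsilon)\,P\otimes P$ are at most $CP$. Indeed, $P\le2P_\epsilon$, $\int\chi(v,\bu,\vartheta)\dd v=w(\bu,\vartheta)$, and under the present hypothesis the expectation in \ref{P3} is bounded for all laws and parameters.

Let $E_k$ be the set where $|y|,|y'|,|t|,|t'|\le k$. By the Cauchy--Schwarz inequality,
\[
\|\Pi(\mathbf 1_{E_k^c}\partial_\epsilon\Psi_\epsilon)\|_2\le C\|\mathbf 1_{E_k^c}\Upsilon\|_{L^2(\Q_\epsilon)}\longrightarrow0\qquad(k\to\infty),
\]
uniformly in $\epsilon$, because $\Upsilon$ is bounded in $L^4(\Q_\epsilon)$. On $E_k$ the function $\partial_\epsilon\Psi_\epsilon$ is bounded and continuous in $\epsilon$. Hence $\epsilon\mapsto\Pi\partial_\epsilon\Psi_\epsilon$ is continuous in $L^2$, and by Fubini's theorem it is the $L^2$-derivative of $\Pi\Psi_\epsilon$. The derivative of $M^2(P_\epsilon)$ at zero is therefore
\[
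2\E\Bigl(g(X)\bigl\{(f(Z)+f(Z'))R(Z,Z')+\dot R(Z,Z')^\top\Xi(Z,Z',Z'')f(Z'')\bigr\}\Bigr)\,.
\]
By \eqref{Aop} and $\E f(Z)=0$, this equals $\E(\psi(Z)f(Z))$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
We use the classical mixture method \citep[see][]{IS}. The perturbations are chosen so that they change neither the margins nor $\vartheta^*$.

Let $f_0$ be the density of $P_0$. The quantities $t$, $S$, $r$, $g$ and $w_0(x)=w(\F(x),\vartheta^*)$ refer to $P_0$. Choose a compact interval $\mathcal Y$ and disjoint closed cubes $Q,Q'$ such that $\mathcal Y\times(Q\cup Q')$ lies in the open box. On this set $t$ is bounded, and hence so is $1/w_0$. Fix a bounded function $\phi$ supported in $\mathcal Y$ with $\int\phi=0$ and $\int y\phi(y)\dd y=1$. Call a smooth function $\varphi$ supported in $Q\cup Q'$ \emph{admissible} if
\[
\int\frac{\varphi}{w_0}\dd x=0,\qquad\iint S(t)\frac{\phi(y)\varphi(x)}{w_0(x)}\dd y\dd x=0,\qquad\int\varphi g\dd x=0\,.
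\]
These are $l+2$ linear conditions.

If $\varphi$ is admissible and $\|\varphi\|_\infty$ is small, then $f_\varphi=f_0+\phi\varphi/w_0$ is a density with $f_\varphi/f_0=1+O(\|\varphi\|_\infty)$. The laws of $X$ and of $Y$ are the same as under $f_0$, so $t$ is the same function of $z$. The change in $\LL$ has gradient zero at $\vartheta^*$ and Hessian $O(\|\varphi\|_\infty)$ on the convex set $\Theta$. Hence \ref{P2} holds with the same $\vartheta^*$. It follows that $r$ is unchanged, that \ref{P1}, \ref{P3} and \ref{P4} hold, and that $g$ becomes $g+\varphi$. Thus $f_\varphi$ belongs to $\cP_s$ if $\|\varphi\|_\infty+[\varphi]_s$ is small enough, and
\begin{equation}\label{Mphi}
M^2(f_\varphi)=M^2(P_0)+\|\varphi\|_2^2\,.
\end{equation}

Fix a subspace of $C_c^\infty((0,1)^d)$ of dimension $l+3$. Every cube in $Q\cup Q'$ with corner $x_0$ and side $b$ supports an admissible function $e((x-x_0)/b)$, with $e$ in this subspace and $\|e\|_2=1$. Let $\varphi_0$ be an admissible function supported in $Q'$ with $\|\varphi_0\|_2=1$, and let $P_\rho$ have density $f_{\rho\varphi_0}$. If $M^2(P_0)=0$, then Lemma~\ref{lem:trunc}(b) gives $\sigma(P_\rho)\le C\|\rho\varphi_0\|_4\le C\rho$.

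For small fixed $\rho_0$ and $\epsilon$ we compare $P_\rho$, $\rho\le\rho_0$, with two alternatives. The first is $P_{\rho+\epsilon/\sqrt n}$. It increases $M^2$ by at least $2\epsilon\rho/\sqrt n$, and the $\chi^2$-divergence of the $n$-fold products is at most $e^{C\epsilon^2}-1$.

For the second, split $Q$ into $n_0^d$ equal cubes, where $n_0=\lceil n^{2/(4s+d)}\rceil$. Let $\varphi_k$, $1\le k\le n_0^d$, be the corresponding admissible functions. For signs $\beta_k\in\{\pm1\}$ put
\[
\varphi_\beta=\rho\varphi_0+\epsilon n_0^{-s}\sum_k\beta_k\varphi_k\,.
\]
The sum $\sum_k\beta_k\varphi_k$ is uniformly bounded, and its derivatives of order $j$ have $L^2$-norm at most $C_jn_0^j$. By H\"older's inequality in the Fourier domain, its seminorm $[\cdot]_s$ is at most $Cn_0^s$. So all $f_{\varphi_\beta}$ belong to $\cP_s$. By \eqref{Mphi}, each of them increases $M^2$ by exactly $\epsilon^2n_0^{-2s}|Q|$ over $M^2(P_\rho)$. Put
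\[
\kappa_k=\epsilon^2n_0^{-2s}\iint\frac{(\phi\varphi_k/w_0)^2}{f_0}\le C\epsilon^2n_0^{-2s-d}\,.
\]
Let $\beta,\beta'$ be independent uniform sign vectors. One plus the $\chi^2$-divergence of the uniform mixture of the $f_{\varphi_\beta}^{\otimes n}$ from $P_\rho^{\otimes n}$ equals
\[
\E\Bigl(1+\sum_k\beta_k\beta_k'\kappa_k\Bigr)^n\le\prod_k\cosh(n\kappa_k)\le\exp\bigl(C\epsilon^4n^2n_0^{-4s-d}\bigr)\le e^{C\epsilon^4}\,.
\]

Choose $\epsilon$ so small that both alternatives are within total variation distance $\alpha$ of $P_\rho^{\otimes n}$. Under $P_\rho$, an honest interval then contains $M^2(P_\rho)$ and the larger of the two alternative values with probability at least $1-3\alpha-o(1)$, uniformly in $\rho$. This proves the theorem. \qed

\section{Proofs of Auxiliary Lemmas}\label{appB}

\subsection*{Proof of Lemma~\ref{lem:ex}}
In each case $c_X$ is of the same type as $c$, so it suffices to treat a density $c$ in $k$ variables. Part (a) holds because $\Lambda$ has bounded derivatives.

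For (b), let $F$ be the standard normal or Student distribution function, let $\Sigma$ be the correlation matrix, and put $\xi_j=F^{-1}(\Lambda(t_j))$. Then $\partial_{t_j}=\kappa(\xi_j)\partial_{\xi_j}$ with the even function $\kappa(x)=F(x)F(-x)/F'(x)$.

In the Gaussian case $F(-x)/F'(x)=\int_0^\infty e^{-xv-v^2/2}\dd v$, so $\kappa$ and its derivatives are bounded. Also $|\xi|\le C(1+|t|)^{1/2}$. Since $\log c$ is a quadratic polynomial in $\xi$ with $C^3$ coefficients, $c$ is tame.

In the Student case with $\nu$ degrees of freedom we have, for $x\ge1$,
\[
\frac{F(-x)}{F'(x)}=x\int_1^\infty\Bigl(\frac{\nu x^{-2}+1}{\nu x^{-2}+v^2}\Bigr)^{(\nu+1)/2}\dd v\,.
\]
Hence $|\kappa^{(i)}(x)|\le C(1+|x|)^{1-i}$ for $i\le2$. Up to a function of $\vartheta$, $\log c$ is a linear combination of $\log(1+\xi^\top\Sigma^{-1}\xi/\nu)$ and the $\log(1+\xi_j^2/\nu)$. These functions are $O(1+|t|)$. Any of their derivatives in $(\xi,\vartheta)$ of total order one to three, with order $i_j$ in $\xi_j$, is $O(\prod_j(1+|\xi_j|)^{-i_j})$. So all derivatives in $(t,\vartheta)$ of order one to three are bounded.

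For (c), put $\xi_j=-\log\Lambda(t_j)\ge0$, which has bounded derivatives. Up to a smooth function of $\vartheta$,
\[
\log c=(1+\vartheta)\sum_j\xi_j-(k+1/\vartheta)f(\vartheta\xi),\qquad f(x)=\log\Bigl(\sum_je^{x_j}-k+1\Bigr)\,.
\]
On $[0,\infty)^k$ the derivatives of $f$ are polynomials in the quantities $e^{x_j-f(x)}\in(0,1]$, and hence are bounded. Tameness follows. \qed

\subsection*{Proof of Lemma~\ref{lem:trunc}}
Write $\bar\chi(z,z')=1+\chi(u_0',\bu,\vartheta^*)$ and $\Q=\bar\chi\,P\otimes P$. By \ref{P3} and $\int\chi(v,\bu,\vartheta^*)\dd v=w(\bu,\vartheta^*)\le C$,
\begin{equation}\label{margins}
\sup_z\E\bar\chi(z,Z')+\sup_{z'}\E\bar\chi(Z,z')\le C\,.
\end{equation}
So both margins of $\Q$ are at most $CP$. By Jensen's inequality, for any function $\Psi(z,z')$ and $k\ge1$,
\begin{equation}\label{schur}
\|\E(\bar\chi\Psi\mid Z)\|_k+\|\E(\bar\chi\Psi\mid Z')\|_k\le C\|\Psi\|_{L^k(\Q)}\,.
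\end{equation}
The function $\chi$ is tame and $w$ is bounded. With $\Upsilon$ from \eqref{Ups} it follows that
\begin{equation}\label{envelope}
|R|\le C\bar\chi\cdot(|y|+|y'|),\qquad |R|+|\dot R|\le C\bar\chi\Upsilon\,.
\end{equation}
Each $T_j$ is standard logistic. Hence $\Upsilon$ is bounded in $L^{q'}(\Q)$ for every $q'<q$, and $|y|+|y'|$ is bounded in $L^q(\Q)$. Abbreviate $II'=I(z)I(z')$. Then $II'\Upsilon\prec B$ and $\Q(II'=0)\le C/n$.

(a) By \eqref{margins}--\eqref{envelope} and H\"older's inequality, $\|r\|_q\le C$, $|r_n|\le CB$ and
\[
\|r-r_n\|_k\le C\bigl\|(|y|+|y'|)(1-II')\bigr\|_{L^k(\Q)}\le Cn^{1/q-1/k}\,.
\]
The statements for $g$, $g_n$ and $G_n$ follow because $p\le C_0$ and $K$ is integrable.

(b) We have
\begin{equation}\label{zeta}
\zeta(v,v')=\frac{\mathbf 1\{v'\le v\}}{v}-\frac{\mathbf 1\{v'>v\}}{1-v}\,.
\end{equation}
By Hardy's inequality \citep[Theorem~328]{HLP}, the map $f\mapsto\int_{\cdot}^1f(v)v^{-1}\dd v$ has norm at most $2$ on $L^2(0,1)$. So for a uniform variable $U$ and any integrable variable $\xi$,
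\begin{equation}\label{hardy}
\|\E(\xi\,\zeta(U,\cdot))\|_{L^2(0,1)}\le4\,\|\E(\xi\mid U)\|_2\,.
\end{equation}
Condition \ref{P2} gives $\|J^{-1}\|\le C$ and $\E S(T)=0$. By \eqref{hardy} and H\"older's inequality,
\[
\|\eta\|_2+\|\eta_n\|_2\le C,\qquad \|\eta-\eta_n\|_2\le C\|(1-I)(1+|t|)^a\|_2\prec n^{-1/2}\,.
\]
We apply \eqref{schur}, \eqref{envelope} and \eqref{hardy} to each term of \eqref{Aop}. This gives
\begin{gather*}
\|\A G\|_2\le C\|G\Upsilon\|_{L^2(\Q)},\qquad\|\A_nG\|_2\le C\|G\Upsilon II'\|_{L^2(\Q)},\\
\|(\A-\A_n)G\|_2\le C\|G\Upsilon(1-II')\|_{L^2(\Q)}+C\|G\Upsilon\|_{L^1(\Q)}\|\eta-\eta_n\|_2\,.
\end{gather*}
The first two claims follow from $\|\Upsilon\|_{L^4(\Q)}\le C$ and $II'\Upsilon\prec B$. For $4<q'<q$, H\"older's inequality bounds the first term of the last line by $C\|G\|_qn^{1/q+1/q'-1/2}$. Taking $q'$ close to $q$ proves the third claim.

(c) Since $h^dK_h^2\le C|K_h|$, Young's inequality gives
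\[
h^d\bigl|\E\bigl(K_h(X-X')^2f_1(Z)f_2(Z')\bigr)\bigr|\le C\|f_1\|_2\|f_2\|_2\,.
\]
Hence $\sigma_{0,n}\le C$. By (a), $\|r^2-r_n^2\|_2\le CBn^{-1/4}\to0$, which proves the first approximation. The second follows from
\[
\E H_n^2=\E\bigl(K_h(X-X')^2r_n(Z)^2r_n(Z')^2\bigr)-2\|r_nG_n\|_2^2+\tilde\mu_n^2
\]
and $|\tilde\mu_n|\le\|r_nG_n\|_2\le C\|r_n\|_4\|G_n\|_4\le C$.

For the lower bound, choose $b>0$ with $K^2\ge K(0)^2/2$ on $[-b,b]^d$. Cover $\{|x|\le C_0\}$ by at most $Ch^{-d}$ disjoint cubes $Q$ of side $bh$. By the Cauchy--Schwarz inequality and \ref{P4},
\[
\sigma_{0,n}^2\ge K(0)^2h^{-d}\sum_Q\bigl\{\E\bigl(r(Z)^2\mathbf 1\{X\in Q\}\bigr)\bigr\}^2\ge1/C\,.
\]
This completes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:res}}\

\textbf{Step 1: Pointwise bounds.} On $\{|t|\le C\log n\}$ the $t$-gradient of $\log\chi$ is $O(\sqrt{\log n})$. So $\chi$ changes at most by a factor $n^{o(1)}$ when $t_0'$ moves by at most one. Averaging over such moves gives, for $II'=1$,
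\[
\chi(u_0',\bu,\vartheta^*)\prec\int_{|\Lambda^{-1}(v)-t_0'|\le1}\chi(v,\bu,\vartheta^*)\frac{\mathrm dv}{\bar v}\,.
\]
On the range of integration $\bar v\ge\bar u_0'/e$, and $\int\chi(v,\bu,\vartheta^*)\dd v\le C$. Therefore
\begin{equation}\label{chibound}
II'\bar\chi(z,z')\prec\min\{D(z'),D^*(z)\},\qquad D^*(z):=D(z)+\int_{\bar v\ge1/(en_*)}\chi(v,\bu,\vartheta^*)\frac{\mathrm dv}{\bar v}\,.
\end{equation}
By \ref{P3}, $\E D^*(Z)\le C\log n$.

From \eqref{zeta} we read off that $|\zeta(v,v')|\le\min\{1/\bar v,1/\bar v'\}$, and that $\zeta(v,U)$ has mean zero and variance $1/\bar v$ for a uniform $U$. In particular $\eta_n\prec1$. Also $\E\Xi_n(z,z',Z'')=0$, and for $II'=1$,
\begin{equation}\label{Xibound}
\Xi_n(z,z',z'')\prec\min\{D(z)+D(z'),D(z'')\},\qquad\E|\Xi_n(z,z',Z'')|^2\prec D(z)+D(z')\,.
\end{equation}
By \eqref{envelope} and \eqref{margins},
\begin{equation}\label{Rbound}
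|R_n|+|\dot R_n|\prec B\,II'\bar\chi,\qquad \E\bigl(\bar\chi(Z,Z')(D(Z)+D(Z'))\bigr)\le C\log n\,.
\end{equation}
Put $f(z,z',z'')=\dot R_n(z,z')^\top\Xi_n(z,z',z'')$ and $\bar f(z,z'')=\E f(z,Z',z'')$. The two entries of the minimum in \eqref{Xibound} give $\E|\bar f(Z,z'')|\prec B$ and $\bar f(z,z'')\prec BD(z'')$, respectively. By \eqref{margins} and \eqref{chibound}, the same bounds hold for $R_n(z,z'')$. Since $\lambda_n=R_n-r_n+\bar f$, part (a) follows.

\medskip
\textbf{Step 2: The ranks.} We claim that $\max_{i}|\hat T_i-T_i|=O_\PP(1)$ and
\begin{equation}\label{ranks}
\hat T_{ij}-T_{ij}\prec\Bigl(\frac{D_i}n\Bigr)^{1/2},\qquad\hat T_{ij}-T_{ij}=\frac1N\sum_{k=1}^N\zeta(U_{ij},U_{kj})+O_\prec\Bigl(\frac{D_i}n\Bigr)\,.
\end{equation}
Fix $j$. The order statistics of $U_{1j},\dots,U_{Nj}$ have the joint law of $(\Gamma_k/\Gamma_{N+1})_{k\le N}$, where the $\Gamma_k$ are the partial sums of $N+1$ independent standard exponential variables. Let $\Gamma_k'$ be the partial sums in reverse order. If $U_{ij}$ has rank $k$ and $k'=N+1-k$, then in this representation
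\[
T_{ij}-\hat T_{ij}=\log(\Gamma_k/k)-\log(\Gamma'_{k'}/k')\,.
\]
For an infinite sequence, the law of the iterated logarithm shows that $\sup_k(k/\log2k)^{1/2}|\log(\Gamma_k/k)|$ is finite almost surely. This gives the $O_\PP(1)$ bound. It also gives the first bound in \eqref{ranks}, because
\[
\min\{k,k'\}\ge N\Lambda'(\hat T_{ij})\ge Ne^{-|\hat T_{ij}-T_{ij}|}\bar U_{ij}\,.
\]
Here we used $|\Lambda''|\le\Lambda'$. The same inequality and Taylor's formula yield
\[
\frac{\hat U_{ij}-U_{ij}}{\bar U_{ij}}=\hat T_{ij}-T_{ij}+O\bigl(e^{|\hat T_{ij}-T_{ij}|}|\hat T_{ij}-T_{ij}|^2\bigr)\,.
\]
The left side differs from $N^{-1}\sum_k\zeta(U_{ij},U_{kj})$ by at most $D_i/N$. This proves \eqref{ranks}.

\medskip
\textbf{Step 3: The parameter.} We claim that
\begin{equation}\label{theta}
\hat\vartheta_N-\vartheta^*=\frac1N\sum_{k=1}^N\eta_n(Z_k)+O_\prec(1/n)=O_\prec(n^{-1/2})\,.
\end{equation}
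On the segments between $T_i$ and $\hat T_i$ we have $|t|\le C\log n$, so the derivatives of $\ell$ up to order three are $O_\prec(1)$ there. By \eqref{ranks}, replacing $\hat T_i$ by $T_i$ changes $\hat\LL$ and $\nabla^2\hat\LL$ by $O_\prec(n^{-1/2})$, uniformly on $\Theta$. Both $\ell(T,\cdot)$ and its Lipschitz constant are bounded by $C(1+|T|)^a$. Chebyshev's inequality on a finite net therefore gives $\sup_\Theta|\hat\LL-\LL|=o_\PP(1)$, and $\hat\vartheta_N$ is consistent by \ref{P2}. Chebyshev's inequality also gives $\nabla^2\hat\LL(\vartheta^*)=-J+O_\prec(n^{-1/2})$. The third derivatives of $\hat\LL$ are bounded by $CN^{-1}\sum_i(1+|\hat T_i|)^a=O_\PP(1)$.

Put $\kappa(z,z'')=I(z)\sum_j\partial_{t_j}S(t)\zeta(u_j,u_j'')$. By Taylor's formula and \eqref{ranks},
\[
\nabla\hat\LL(\vartheta^*)=\frac1N\sum_iI(Z_i)S(T_i)+\frac1{N^2}\sum_{i\ne k}\kappa(Z_i,Z_k)+O_\prec\Bigl(n^{-2}\sum_iD_i\Bigr)\,.
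\]
The diagonal terms are absorbed in the remainder. The kernel $\kappa$ is centered in its second argument, $\E|\kappa|^2\prec\E D\prec1$, and $\E\kappa(Z,z'')\prec1$. By the Hoeffding decomposition, the second term equals $N^{-1}\sum_k\E(\kappa(Z,Z_k)\mid Z_k)+O_\prec(1/n)$. Moreover, $\E(IS)=-\E((1-I)S)\prec1/n$ by H\"older's inequality. Hence
\[
\nabla\hat\LL(\vartheta^*)=\frac JN\sum_k\eta_n(Z_k)+O_\prec(1/n)=O_\prec(n^{-1/2})\,.
\]
With probability tending to one $\nabla\hat\LL(\hat\vartheta_N)=0$, so that
\[
0=\nabla\hat\LL(\vartheta^*)-\bigl(J+O_\prec(n^{-1/2})\bigr)(\hat\vartheta_N-\vartheta^*)+O_\PP(1)|\hat\vartheta_N-\vartheta^*|^2\,.
\]
Consistency first gives $\hat\vartheta_N-\vartheta^*\prec n^{-1/2}$. Inserting this bound gives \eqref{theta}.

\medskip
\textbf{Step 4: Expansion of the residuals.} We have $\hat r_i=N^{-1}\sum_k\hat R_{ik}$, where
\[
\hat R_{ik}=Y_iw(\hat\bU_i,\hat\vartheta_N)-Y_k\chi(\hat U_{k0},\hat\bU_i,\hat\vartheta_N)\,.
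\]
Write $\bar\chi_{ik}=\bar\chi(Z_i,Z_k)$. Consider the segment, in logistic coordinates, between the true and the estimated arguments. By Steps 2 and 3, $\log\chi$ changes along it by $O_\PP(\sqrt{\log n})$, uniformly in $i$ and $k$. So $R$ and its second derivatives are $O_\prec(B\bar\chi_{ik})$ on the segment. Taylor's formula, \eqref{ranks} and \eqref{theta} give
\[
\hat R_{ik}=R_n(Z_i,Z_k)+\frac1N\sum_{j\notin\{i,k\}}f(Z_i,Z_k,Z_j)+O_\prec\Bigl(\frac{B\bar\chi_{ik}(D_i+D_k)}n\Bigr)\,.
\]
The terms with $j\in\{i,k\}$ have been moved to the remainder by \eqref{Xibound}.

Call errors $e_1,\dots,e_N$ \emph{negligible} if $\sum_i|e_i|\prec B$. By \eqref{Rbound} and Markov's inequality, the remainders with $k\ne i$ make negligible contributions to the $\hat r_i$. So do the terms $\hat R_{ii}/N$, which are $O_\prec(BD_i/n)$ by \eqref{chibound}. Up to negligible errors we thus have
\begin{equation}\label{rhat}
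\hat r_i=\frac1N\sum_{k\ne i}R_n(Z_i,Z_k)+\frac1{N^2}\sum_{\substack{k\ne j\\k,j\ne i}}f(Z_i,Z_k,Z_j)\,.
\end{equation}
For fixed $z$, the kernel $f(z,z',z'')-\bar f(z,z'')$ is centered in each of $z'$ and $z''$. By \eqref{margins} and \eqref{chibound}--\eqref{Rbound},
\[
\E f(z,Z',Z'')^2\prec B^2\,\E\bigl(I(z)I(Z')\bar\chi(z,Z')^2(D(z)+D(Z'))\bigr)\prec B^2D^*(z)^2\,.
\]
Replacing $f(Z_i,Z_k,Z_j)$ by $\bar f(Z_i,Z_j)$ in \eqref{rhat} therefore causes an error $e_i$ with
\[
\E(|e_i|\mid Z_i=z)\le\E(e_i^2\mid Z_i=z)^{1/2}\prec BD^*(z)/n\,.
\]
Since $\E D^*(Z)\prec1$, these errors are negligible. After the replacement, the right side of \eqref{rhat} equals
\[
r_n(Z_i)+\bar\lambda_i-\frac{r_n(Z_i)}N-\frac2{N^2}\sum_{j\ne i}\bar f(Z_i,Z_j)\,.
\]
The last two terms are $O_\prec(B/n)$ by Step 1. This proves the first claim of (b).

For the second claim, $\E\sum_i\bar\lambda_i^2\le\E\lambda_n^2\prec B^2$ by part (a), and $\sum_i(\delta_i-\bar\lambda_i)^2\le(\sum_i|\delta_i-\bar\lambda_i|)^2\prec B^2$. \qed

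\subsection*{Proof of Lemma~\ref{lem:clt}}
We follow the martingale approach of \citet{Hall}. The variables
\[
\xi_i=n^{-1}a_i\psi_n(Z_i)+n^{-2}\sum_{j<i}b_{ij}H_n(Z_i,Z_j)
\]
are martingale differences with sum $\Sigma_n$. By the martingale central limit theorem \citep[Corollary~3.1]{HH}, it suffices to show that
\[
\sum_i\E\xi_i^4=o(\tau_n^4)\qquad\text{and}\qquad\Var\Bigl(\sum_i\E(\xi_i^2\mid Z_1,\dots,Z_{i-1})\Bigr)=o(\tau_n^4)\,.
\]

We know that $\psi_n\prec B^2$, $|H_n|\le CB^2h^{-d}$ and $\sup_z\E|H_n(z,Z)|\le CB^2$. By the Schur test, the integral operator $\mathcal H$ with kernel $H_n$ has norm at most $CB^2$ on $L^2(P)$. Put $H^{(2)}(z,z')=\E(H_n(z,Z)H_n(z',Z))$, so that $H^{(2)}(z,z)\le CB^4h^{-d}$. By \eqref{varapprox}, $\E\psi_n^2\le Cn\tau_n^2$ and $\E H_n^2\le Cn^2\tau_n^2$. Therefore
\begin{align*}
\E\psi_n^4+\|\mathcal H\psi_n\|_2^2&\prec B^4n\tau_n^2, & \E H_n^4&\le CB^4h^{-2d}n^2\tau_n^2,\\
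\E H^{(2)}(Z,Z)^2&\le CB^4h^{-d}n^2\tau_n^2, & \E H^{(2)}(Z,Z')^2&\le CB^4n^2\tau_n^2\,.
\end{align*}
Given $Z_i$, the summands $H_n(Z_i,Z_j)$ are independent and centered. Hence
\[
\sum_i\E\xi_i^4\le C\bigl(n^{-3}\E\psi_n^4+n^{-6}\E H_n^4+n^{-5}\E H^{(2)}(Z,Z)^2\bigr)\prec\varrho_n^2\tau_n^2\,.
\]
Up to an additive constant, the sum of the conditional variances equals
\[
\frac2{n^3}\sum_{j<i}a_ib_{ij}\mathcal H\psi_n(Z_j)+\frac1{n^4}\sum_{j<i}b_{ij}^2H^{(2)}(Z_j,Z_j)+\frac2{n^4}\sum_{k<j<i}b_{ij}b_{ik}H^{(2)}(Z_j,Z_k)\,.
\]
The kernel $H^{(2)}$ is centered in each argument. The variance of this expression is thus at most
\[
C\bigl(n^{-3}\|\mathcal H\psi_n\|_2^2+n^{-5}\E H^{(2)}(Z,Z)^2+n^{-4}\E H^{(2)}(Z,Z')^2\bigr)\prec\varrho_n^2\tau_n^2\,.
\]
By \eqref{key} and $\tau_n\ge\omega_n/C$, both bounds are $o(\tau_n^4)$. \qed

\end{document}
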